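# Prediction with Expert Advice: the Minimax Probability of a Large Regret

Claude

*Autonomous unpublished manuscript*

Drenska and Kohn used a PDE to characterize the limiting minimax *expected* regret in prediction with $n$ experts and binary gains. We determine how far such a guarantee can be strengthened to one that holds with high probability. For fixed $n$, as $r\to\infty$ with horizon $T\ge r^6$, the minimax probability that the regret is at least $r\sqrt T$ equals

$$\exp\Big(-2r^2+\tfrac32(\pi\Gamma_n r)^{2/3}+o(r^{2/3})\Big),\qquad \Gamma_n=2^{n-2}-\binom{n-1}{\lfloor (n-1)/2\rfloor}.$$

The constant $\Gamma_n$ vanishes for two and three experts and is positive from four on. We also consider the classical regret bound $(r+\sqrt{(\ln n)/2})\sqrt T$, which fails with probability at most $e^{-2r^2}$. For fixed $\eta>0$, large $n$ and $T\to\infty$, its second term is asymptotically optimal when $1\le r\le 4^{(1-\eta)n}$, and is not optimal when $r\ge4^n$.

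## 1. Introduction

In each of $T$ rounds, a market assigns a gain of $0$ or $1$ to each of $n$ experts, and a player follows one expert, drawn at random. Her regret is the best expert's total gain minus her own. Drenska and Kohn [10] showed that the scaled value of this game converges to the viscosity solution of

$$w_t+\tfrac12\max_{v\in\{0,1\}^n}\langle D^2w\cdot v,v\rangle=0. \tag{1.1}$$

In particular, the minimax expected regret is $(c_n+o(1))\sqrt T$, with $c_n$ determined by (1.1).

Their theorem allows a general payoff $\varphi$ of the vector of regrets, but it requires the translation property $\varphi(x+c\vec 1)=\varphi(x)+c$. Under that hypothesis only the mean of the player's draw matters. The theorem therefore does not address the chance that her realized regret is large. That chance corresponds to the payoff $\mathbf 1\{\max_i x_i\ge r\}$, which is monotone and symmetric but lacks the translation property. We write $p_{n,T}(r)$ for the value of the scaled game with this payoff.

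The standard way to bound $p_{n,T}$ is to take a strategy with small expected regret and apply the Azuma–Hoeffding inequality. Exponential weights give [8, Corollary 4.2]

$$p_{n,T}\big(r+\sqrt{(\ln n)/2}\big)\le e^{-2r^2}, \tag{1.2}$$

and a strategy that is optimal in expectation replaces $\sqrt{(\ln n)/2}$ by $c_n+o(1)$. In the other direction, a market that tosses fair coins gives $p_{n,T}(r)\ge e^{-2r^2-O(\ln r)}$ for large $T$. These bounds, the best we know of, place $\ln p_{n,T}(r)+2r^2$ between $-O(\ln r)$ and $O(r)$.

We show that this quantity is $\frac32(\pi\Gamma_nr)^{2/3}+o(r^{2/3})$. Equivalently, for fixed $n$ and $r\to\infty$, the term $c_n$ can be lowered to $\big(\frac38(\pi\Gamma_n)^{2/3}+o(1)\big)r^{-1/3}$ and no further. We also locate, for large $n$, the exponential scale $r\approx4^n$ at which (1.2) stops being sharp. Our lower bounds use a market that ignores the player's moves, while our upper bounds hold against every market.

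The analysis has three parts. The player uses a regularized leader whose regularizer has one term for each way of splitting the experts into two groups. The market's problem is reduced, by a change of measure, to steering a random walk. Finally, we solve the steering problem asymptotically by a comparison argument for the Legendre transform of its logarithmic value.

We briefly review related work. Gravin, Peres and Sivan [12] solved the three-expert game with geometric stopping. The equations of [10] have since led to solutions for four and five experts [5, 4, 6], to results for more experts [7], and to new potential-based bounds [13]. These works concern expected regret. Payoffs without the translation property appear in [9], in a model where the player does not randomize. Gerchinovitz and Lattimore [11] prove high-probability lower bounds for bandit feedback, up to constant factors.

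Our proofs draw on the balancing games of Spencer [15, 16], which also underlie Kohn and Serfaty's interpretation of motion by curvature [14]. The role of zonotopes in these games was discovered by Bárány [1]. The closest work is that of Bárány and Lim [2], discussed in Subsection 3.3.

Section 2 fixes notation and states the results. Section 3 explains them heuristically; no proof depends on it. Section 4 gives the player's strategies. Section 5 proves the lower bound for fixed $n$, and Section 6 the lower bound for many experts.

## 2. Notation and Formulation

### 2.1 The game

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^n$, $n\ge2$. In round $t$, knowing the past, the market chooses a distribution on $\{0,1\}^n$ and the player chooses a point of $\Delta$. A gain vector $v_t$ and an expert $I_t$ are drawn from these independently, and both are revealed. Set

$$R_T=\max_i\sum_{t\le T}(v_{t,i}-v_{t,I_t}),\qquad p_{n,T}(r)=\inf_{\rm player}\ \sup_{\rm market}\ \mathbf P\big(R_T\ge r\sqrt T\big).$$

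It is convenient to center and double the gains. Put

$$\varepsilon=T^{-1/2},\qquad \sigma_t=2v_t-\vec1,\qquad X_t=\varepsilon\sum_{k\le t}\sigma_k,\qquad Y_t=\varepsilon\sum_{k\le t}\sigma_{k,I_k}.$$

Then $2R_T/\sqrt T=\max_iX_{T,i}-Y_T$. With $c_0=\frac32(\pi/2)^{2/3}$, so that $c_0^3=27\pi^2/32$, we have

$$\inf_{d>0}\Big(ad+\frac{\pi^2}{8d^2}\Big)=c_0a^{2/3}\qquad(a\ge0). \tag{2.1}$$

### 2.2 Main results

**Theorem 1.** *Fix $n\ge2$ and let $\Gamma_n=2^{n-2}-\binom{n-1}{\lfloor (n-1)/2\rfloor}$. As $r\to\infty$, uniformly in $T\ge r^6$,*

$$\ln p_{n,T}(r)=-2r^2+\tfrac32(\pi\Gamma_nr)^{2/3}+o(r^{2/3}).$$

For $n=2,\dots,7$ the values of $\Gamma_n$ are $0,0,1,2,6,12$. In terms of $\lambda=2r$, the first two terms are $-\lambda^2/2+c_0(\Gamma_n\lambda)^{2/3}$.

**Theorem 2.** *(i) For each $\eta\in(0,1)$ there is $n_0$ such that, if $n\ge n_0$, $1\le r\le4^{(1-\eta)n}$ and $T$ is sufficiently large in terms of $n$ and $\eta$, then*

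$$p_{n,T}\big(r+(1-\eta)\sqrt{(\ln n)/2}\big)\ge e^{-2r^2}.$$

*(ii) If $n\ge2$, $r>0$ and $T$ is sufficiently large in terms of $n$ and $r$, then*

$$p_{n,T}\big(r+(4^n/r)^{1/3}\big)\le e^{-2r^2}.$$

### 2.3 Splits

A *split* is a vector $s\in\{\pm1\}^n$. Let $S$ be the set of the $2^{n-1}$ splits with $s_1=1$. For $\alpha\in\Delta$ define

$$Z(\alpha)=\sum_{s\in S}|\alpha\cdot s|,\qquad \chi(\alpha)=\big(2\max_i\alpha_i-1\big)_+ .$$

Let $\bar\alpha=\vec1/n$ and $P=\{\alpha\in\Delta:\max_i\alpha_i\le\frac12\}$. The vertices of $P$ are the points $(e_i+e_j)/2$ with $i\ne j$, so its support function is

$$\varphi_2(x)=\max_{i\ne j}\frac{x_i+x_j}{2}.$$

**Lemma 1.** *For $\alpha\in\Delta$ and every split $s$, we have $|\alpha\cdot s|\ge\chi(\alpha)$ and $Z(\alpha)\le2^{n-2}(1+\chi(\alpha))$. Moreover $Z=2^{n-2}$ on the edges of $P$, and $\Gamma_n=2^{n-2}-Z(\bar\alpha)$.*

*Proof.* We have $Z(\alpha)=2^{n-1}\mathbf E|\alpha\cdot s|$ for a uniformly random split. If $\alpha_i\ge\frac12$, then $|\alpha\cdot s|=s_i\,\alpha\cdot s\ge2\alpha_i-1$, and averaging gives $Z(\alpha)=2^{n-1}\alpha_i$. This covers $\Delta\setminus P$ and the vertices of $P$. Convexity gives $Z\le 2^{n-2}$ on the rest of $P$.

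Two vertices with disjoint supports share their midpoint with another such pair, so they do not span an edge. Hence each edge lies in some hyperplane $\{\alpha_i=\frac12\}$. The value of $Z(\bar\alpha)$ is the usual formula for the mean absolute value of a simple random walk. ∎

## 3. Heuristic PDE Derivation

### 3.1 The PDE for an exponential payoff

Consider the payoff $\exp\lambda(\max_iX_{T,i}-Y_T)$, and write its value as $\exp\lambda(\psi(t,X)-Y)$ for $0\le t\le1$. Expand the dynamic programming principle as in [10]. The terms of order $\varepsilon$ again force $\alpha=\nabla\psi$. At order $\varepsilon^2$ the variance $1-(\alpha\cdot s)^2$ of the player's draw now contributes:

$$\psi_t+\tfrac12\max_s\Big[\langle D^2\psi\cdot s,s\rangle+\lambda\big(1-(\nabla\psi\cdot s)^2\big)\Big]=0.$$

For $\lambda=0$ this is (1.1) in our coordinates. The Hopf–Cole substitution $h=e^{-\lambda\psi+\lambda^2(1-t)/2}$ gives

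$$h_t+\tfrac12\min_s\langle D^2h\cdot s,s\rangle=0.$$

Thus the market steers a martingale so as to minimize $\mathbf E\exp(-\lambda\max_iX_{T,i})$.

### 3.2 The constant, and why $n=4$ is different

For large $\lambda$, this expectation is dominated by rare paths on which every expert finishes low. The market can preserve the average of two experts by always putting them on opposite sides of the split. It cannot preserve the lead of a single expert. The effective payoff is therefore $\varphi_2$.

With probability about $e^{-\pi^2/8d^2}$, the net displacement along each split stays in an interval of length $2d$. The walk then stays in a translate of the zonotope $\sum_{s\in S}[-d,d]s$, whose support function is $dZ$. On the lowest translate along $\vec 1$ that contains the origin, the maximum of $\varphi_2$ is $\Gamma_nd$. Optimizing over $d$ with (2.1) gives the exponent $c_0(\Gamma_n\lambda)^{2/3}$.

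For $n\le3$, no hyperplane $\{\alpha\cdot s=0\}$ cuts through $P$, and $Z$ is constant on $P$. For $n=4$, three of them do, and $\Gamma_4=1$.

### 3.3 Comparison with the work of Bárány and Lim

In the deterministic game of [2], one side offers splits forever, and the other chooses their signs so as to keep every coordinate of the sum at most $M$. Up to rounding, the least feasible $M$ is $\frac12(Z(e_1)-Z(\bar\alpha))$, and the proof fits a zonotope into an orthant. Our problem has a deadline, which replaces $e_1$ by $(e_1+e_2)/2$. Also, the size of our zonotope is not prescribed: the rare paths may use a width $d$ that varies with position and time. The comparison argument of Subsection 5.3 deals with this freedom.

## 4. The Player's Strategy

We use the standard follow-the-regularized-leader scheme with a particular regularizer. Given $\nu,d>0$, let $\mu=\pi^2/(4\nu d^2)$ and define an even convex function $\rho$ by

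$$\rho(0)=\rho'(0)=0,\qquad \rho''(a)=\frac1{\mu+\nu a^2}.$$

Then

$$\rho'(a)=\frac{2d}{\pi}\arctan\Big(\frac{2\nu d}{\pi}a\Big),\qquad 0\le\rho(a)\le d|a|. \tag{4.1}$$

For a continuous convex function $\Theta$ on $\Delta$, define the potential

$$g(x)=\max_{\alpha\in\Delta}\Big[\alpha\cdot x-\sum_{s\in S}\rho(\alpha\cdot s)-\Theta(\alpha)\Big]. \tag{4.2}$$

### 4.1 One round

**Lemma 2.** *Let $\lambda\ge\nu$ and let $\alpha$ attain the maximum in (4.2). For every $\sigma\in\{\pm1\}^n$,*

$$\ln\sum_i\alpha_ie^{\lambda[g(x+\varepsilon\sigma)-\varepsilon\sigma_i]}\le\lambda g(x)+\frac{\lambda\varepsilon^2}2\Big[\lambda+\mu-(\lambda-\nu)\chi(\alpha)^2\Big]+\lambda^2(19\lambda+2\mu)\varepsilon^3 .$$

*Proof.* Put $a=\alpha\cdot\sigma$ and $D(b)=\rho(a+b)-\rho(a)-\rho'(a)b$. Let $F$ be the function maximized in (4.2). One of $\pm\sigma$ lies in $S$, so $\beta\mapsto F(\beta)+D(\beta\cdot\sigma-a)$ is concave. Its directional derivatives at $\alpha$ are those of $F$, so it too is maximized at $\alpha$. Consequently

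$$g(x+\varepsilon\sigma)\le g(x)+\varepsilon a+\max_{|b|\le2}\,[\varepsilon b-D(b)].$$

The last maximum is attained at some $b\in(0,2]$ with $D'(b)\le\varepsilon$. On $[a,a+b]$ we have $\rho''\ge1/M$, where $M=\mu+\nu(|a|+b)^2$. Hence $b\le\varepsilon M\le\varepsilon(\mu+9\lambda)$, and the maximum is at most $\varepsilon b-b^2/2M\le\varepsilon^2M/2$. Since $M\le\mu+\nu a^2+4\lambda b$,

$$g(x+\varepsilon\sigma)\le g(x)+\varepsilon a+\tfrac12\varepsilon^2(\mu+\nu a^2)+2\lambda(\mu+9\lambda)\varepsilon^3 .$$

The third cumulant of a $\pm1$-valued variable is at most $1$ in absolute value, so Taylor's theorem gives

$$\ln\sum_i\alpha_ie^{-\lambda\varepsilon\sigma_i}\le-\lambda\varepsilon a+\tfrac12\lambda^2\varepsilon^2(1-a^2)+\lambda^3\varepsilon^3.$$

Add $\lambda$ times the previous inequality, and use $a^2\ge\chi(\alpha)^2$. ∎

### 4.2 Proof of Theorem 2(ii)

Take $\nu=\lambda=2r$ and $\Theta=0$, and let the player use a maximizer of (4.2) at the current $X_t$. By (4.1), $g(0)\le0$ and $\max_ix_i\le g(x)+2^{n-1}d$. Applying Lemma 2 in every round gives, against any market,

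$$\ln\mathbf Ee^{\lambda(\max_iX_{T,i}-Y_T)}\le\frac{\lambda^2}2+2^{n-1}\lambda d+\frac{\pi^2}{8d^2}+o(1)\qquad(T\to\infty).$$

Choose $d$ by (2.1). Markov's inequality yields

$$\ln p_{n,T}(r+q)\le-2r^2-4rq+c_0(2^nr)^{2/3}+o(1).$$

For $q=(4^n/r)^{1/3}$ we have $rq=(2^nr)^{2/3}$. Since $c_0<4$, the claim follows. ∎

### 4.3 The upper bound in Theorem 1

To replace $2^{n-1}$ by $2^{n-2}$ we add a short final phase. Fix $D>0$ and $\eta\in(0,1)$, and put $\lambda=2r$, $\nu=(1-\eta)\lambda$ and $T_2=\lceil\eta^3T\rceil$.

For the first $T-T_2$ rounds the player uses the potential $g$ with $d=D\lambda^{-1/3}$ and $\Theta=0$. For the remaining rounds, let $g_k$ be the potential with $d'=\eta\lambda^{-1/3}$ in place of $d$ and with $\Theta=\frac12k\eta\lambda\varepsilon^2\chi^2$. When $k$ rounds remain, she plays a maximizer $\alpha$ for $g_{k-1}$ at the current position $x$. Then

$$g_{k-1}(x)\le g_k(x)+\tfrac12\eta\lambda\varepsilon^2\chi(\alpha)^2,$$

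and this increase is cancelled by the negative term in Lemma 2.

It remains to compare potentials at the start, at the change of phase, and at the end.

- By symmetry and convexity, the maximum defining $g(0)$ is attained at $\bar\alpha$. Since $\nu d\to\infty$, (4.1) gives $g(0)=-d\,(Z(\bar\alpha)+o(1))$.
- By (4.1) and Lemma 1,
$$g_{T_2}-g\le\max_{\chi\ge0}\Big[2^{n-2}d(1+\chi)-\tfrac12\eta^4\lambda\chi^2\Big]=2^{n-2}d+O(d^2/\lambda).$$
- Finally, $\max_ix_i\le g_0(x)+2^{n-1}d'$.

The terms of order $\varepsilon^3$ in Lemma 2 sum to $O(\lambda^3\varepsilon)$, which is $O(1)$ because $T\ge r^6$. Altogether, against any market,

$$\ln\mathbf Ee^{\lambda(\max_iX_{T,i}-Y_T)}\le\frac{\lambda^2}2+\lambda^{2/3}\Big[\Gamma_nD+\frac{\pi^2(D^{-2}+\eta)}{8(1-\eta)}+2^{n-1}\eta+o(1)\Big].$$

Markov's inequality at level $\lambda$ subtracts $\lambda^2$. Letting $\eta\to0$ and optimizing $D$ by (2.1) proves the upper bound. ∎

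## 5. The Market's Strategy

Let $\xi_1,\xi_2,\dots$ be independent fair signs. A *splitting rule* chooses a split $s_t$ as a function of $\xi_1,\dots,\xi_{t-1}$ and sets $\sigma_t=\xi_ts_t$. These are the strategies by complementary pairs that appear in [10]. Stopping times below are those of the sequence $\xi$.

### 5.1 A change of measure

Our market follows a splitting rule with biased signs. The bias favors the sequences on which the rule does badly.

**Lemma 3.** *For each $\tau\in(0,1)$ there is $c_\tau>0$ with the following property. Let $\lambda\ge1$ and $B\in\mathbb R$. Take a splitting rule and a stopping time $N\le(1-\tau)T$, and put $m=\varphi_2(X_N)-B$. Suppose that $|m|\le A$ always, where $\lambda+(3+A)/\sqrt\tau\le(\tau T)^{1/4}$. Then*

$$p_{n,T}\Big(\frac{\lambda+B}2\Big)\ge\frac{c_\tau\,\lambda^{-1}e^{-\lambda^2/2}}{\mathbf E\exp(-\lambda m+2m^2/\tau)} .$$

*Proof.* After time $N$, use a fixed split that separates two experts attaining $\varphi_2(X_N)$. Then $\max_iX_{T,i}\ge B+m$.

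Let $q=\exp(-\lambda m+2m^2/\tau)$. The market draws the whole sign sequence in advance, with density $q/\mathbf Eq$ relative to fair signs. For any player, the joint law of the signs and her draws then has this same density relative to the joint law under fair signs. So it suffices to prove, under fair signs and for any player, that

$$\mathbf E\big[q\,\mathbf 1\{-Y_T\ge\lambda-m\}\big]\ge c_\tau\lambda^{-1}e^{-\lambda^2/2}. \tag{5.1}$$

Under fair signs, $Y/\varepsilon$ is a simple random walk in the filtration of the game, whatever the player does. By Stirling's formula there is an absolute $c>0$ such that a sum of $k$ fair signs is at least $u\sqrt k$ with probability at least $ce^{-u^2/2}/(1+|u|)$, for all real $u\le k^{1/4}$.

We apply this conditionally on the history up to $N$, with $k=T-N$. Put $t_N=N\varepsilon^2$ and $W=Y_N+\lambda t_N$. The relevant value of $u$ is

$$u=\frac{\lambda-m+Y_N}{\sqrt{1-t_N}}=\frac{\lambda(1-t_N)+W-m}{\sqrt{1-t_N}}.$$

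On the event $|W|\le3$ we have $|u|\le\lambda+(3+|m|)/\sqrt\tau\le k^{1/4}$. On that event also $1+|u|\le C_\tau\lambda e^{m^2/\tau}$ and

$$\frac{u^2}2\le\frac{\lambda^2}2+\lambda Y_N+\frac{\lambda^2t_N}2-\lambda m+\frac{9+m^2}\tau .$$

Hence the left side of (5.1) is at least

$$c'_\tau\lambda^{-1}e^{-\lambda^2/2}\,\mathbf E\big[e^{-\lambda Y_N-\lambda^2t_N/2}\,\mathbf 1\{|W|\le3\}\big]. \tag{5.2}$$

Let $\theta=\lambda\varepsilon$, and consider the martingale $L_t=e^{-\lambda Y_t}/\cosh^t\theta$. Since $\ln\cosh\theta\ge\theta^2/2-\theta^4/12$ and $T\ge\lambda^4$, the exponential inside the expectation is at least $e^{-1/12}L_N$.

Under the measure with density $L_N$, the process $Y_t+t\varepsilon\tanh\theta$, stopped at $N$, is a martingale with variance at most $1$. Its final value differs from $W$ by at most $T\varepsilon\theta^3/3\le1$. By Chebyshev's inequality, $|W|\le3$ has probability at least $3/4$ under this measure. The expectation in (5.2) is therefore at least $\frac34e^{-1/12}$, which proves (5.1). ∎

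### 5.2 Leaving a zonotope

The next lemma says that a steered walk can be driven out of a zonotope at the same exponential rate as out of a single one of its generating segments. The deterministic part of the proof adapts Bárány's idea [1] to moves of unequal lengths.

**Lemma 4.** *Let $V$ be a nonempty finite set of nonzero, pairwise nonparallel vectors spanning a Euclidean space, and let $\mathcal Z=\sum_{v\in V}[-1,1]v$. Let $d>0$ and $0<\mu<\pi^2/(8d^2)$. There is $C$ such that the following holds for all small $\delta>0$ and every starting point. One can choose $v_t\in V$, depending on the earlier signs, so that the walk with increments $\delta\xi_tv_t$ stays in $d\mathcal Z$ for $J$ steps with probability at most $Ce^{-\mu\delta^2J}$, for every $J$.*

*Proof.* Choose $d'>d$ and $\ell>2d'$ with $\sqrt{2\mu}<\pi/\ell$. Consider a deterministic game. At position $y$, the first player names $v\in V$ and $a,b>0$ with $a+b\le\ell$, and the second moves to $y+av$ or to $y-bv$.

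Let $O_j$ be the set of positions from which the first player can force a position outside $d'\mathcal Z$ within $j$ moves. These sets are open and increase with $j$. The complement $F$ of their union is a compact subset of $d'\mathcal Z$, and every move from a point of $F$ has an outcome in $F$.

Suppose $F\ne\emptyset$. Choose $w_0$ with $w_0\cdot v\ne0$ for all $v\in V$. The vectors $v/(w_0\cdot v)$ are distinct, so there is $w_1$ for which the numbers $t_v=-(w_1\cdot v)/(w_0\cdot v)$ are distinct. Consider the convex function

$$f(t)=\max_{y\in F}\,(w_1+tw_0)\cdot y .$$

Among the maximizers at $t=t_v$, take $y$ with $v\cdot y$ largest. Since $(w_1+t_vw_0)\cdot v=0$, no point $y+av$ with $a>0$ lies in $F$. Thus $y-bv\in F$ for all $0<b<\ell$, and by closedness $y-\ell v$ is also a maximizer. So $f'$ jumps by at least $\ell|w_0\cdot v|$ at $t_v$.

On the other hand, the total increase of $f'$ is at most the oscillation of $w_0\cdot y$ on $d'\mathcal Z$, which is $2d'\sum_v|w_0\cdot v|$. This contradicts $\ell>2d'$. Hence $F=\emptyset$, and by compactness some $O_j$ is the whole space.

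The random walk imitates the first player's strategy. To make the move $(v,a,b)$, it steps along $v$ until its displacement leaves $(-b,a)v$, and the side of exit is recorded as the second player's choice. After at most $j$ moves the game position is outside $d'\mathcal Z$. The walk is within $j\delta\max_v|v|$ of that position, so it is outside $d\mathcal Z$ when $\delta$ is small.

It remains to bound the number $N$ of steps in one move. Let $\kappa=\sqrt{2\mu}$, and let $u_t$ be the coefficient of $v$ in the displacement, measured from the midpoint of $(-b,a)$. The process $\cos(\kappa u_t)/\cos^t(\kappa\delta)$ is a martingale, and it is positive up to time $N$ when $\delta$ is small. Since $\cos(\kappa\delta)\le e^{-\mu\delta^2}$, optional stopping gives

$$\mathbf Ee^{\mu\delta^2N}\le1/\cos\big(\kappa(\ell/2+\delta)\big),$$

which is bounded for small $\delta$. This holds conditionally for each of the at most $j$ moves. Markov's inequality completes the proof. ∎

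### 5.3 The comparison argument

Define

$$h^\lambda_k(x)=\min_{\text{splitting rules}}\mathbf E\exp\big(-\lambda\varphi_2(x+X_k)\big),\qquad0\le k\le T .$$

By dynamic programming, for every rule and every stopping time $N\le k$,

$$h^\lambda_k(x)\le\mathbf E\,h^\lambda_{k-N}(x+X_N), \tag{5.3}$$

with equality for an optimal rule. We also have

$$e^{-\lambda(\varphi_2(x)+\sqrt n)}\le h_k^\lambda(x)\le e^{-\lambda\varphi_2(x)}. \tag{5.4}$$

The first inequality follows from Jensen's inequality and $\mathbf E|X_k|\le\sqrt n$. The second follows by always separating the two experts who lead at $x$.

**Lemma 5.** *Fix $n\ge4$ and $\tau\in(0,1]$. As $\lambda\to\infty$ with $T\ge\lambda$, uniformly in $\tau T\le k\le T$,*

$$-\ln h_k^\lambda(0)\ge\big(c_0\tau^{1/3}\Gamma_n^{2/3}-o(1)\big)\lambda^{2/3}.$$

*Proof.* Fix a sequence of pairs $(\lambda,T)$ as in the statement. In the spirit of Barles and Souganidis [3], we compare a lower limit with an explicit subsolution. Here both are functions of the dual variable $\alpha$.

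*Step 1: the lower limit.* Let $\Lambda=\lambda^{2/3}$, and use the coordinate $y=\lambda^{1/3}x$. In this coordinate the step size is $\delta=\sqrt{\Lambda/T}\to0$. Put $H_k(y)=-\Lambda^{-1}\ln h_k^\lambda(\lambda^{-1/3}y)$. For $\alpha\in P$ and $0\le\tau\le1$, define

$$G(\alpha,\tau)=\min\Big\{2^nc_0,\ \liminf\ \min_{\tau T\le k\le T}\ \inf_{y\in\mathbb R^n}\,[H_k(y)-\alpha\cdot y]\Big\}.$$

This function is concave in $\alpha$ and nondecreasing in $\tau$. It is nonnegative by (5.4). Taking $y=0$ shows that it suffices to prove

$$G(\bar\alpha,\tau)\ge c_0\tau^{1/3}\Gamma_n^{2/3}. \tag{5.5}$$

*Step 2: a smaller polytope.* For small $\eta>0$, let $P'=(1-\eta)P+\eta\beta$, with $\beta$ in the relative interior of $P$. We choose $\beta$ so that the following holds.

$(*)$ If $\alpha$ lies in a face of $P'$ with direction space $U$, then the splits $s\in S$ with $\alpha\cdot s=0$ and $s\not\perp U$ have pairwise nonparallel projections onto $U$.

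To see that this is possible, suppose that $s\ne s'$ violate $(*)$. Then a nonzero vector $w=s-bs'$, determined by $s$, $s'$ and $U$, is orthogonal to both $U$ and $\alpha$. It is not a multiple of $\vec1$, because $\alpha\cdot\vec1=1$. It satisfies $(1-\eta)w\cdot p+\eta\,w\cdot\beta=0$ for a vertex $p$ of the corresponding face of $P$. Thus $(*)$ holds for all $\beta$ outside finitely many proper affine subspaces of the affine hull of $P$.

Let $z$ be the minimum of $Z$ on the edges of $P'$. Fix $0<c<c_0$, and set

$$\Psi(\alpha,\tau)=c\,\tau^{1/3}\,(z-Z(\alpha))_+^{2/3}.$$

We shall prove that $G\ge\Psi$ on $P'\times[0,1]$. This implies (5.5) on letting $\eta\to0$ and $c\to c_0$, because $\bar\alpha\in P'$ for small $\eta$ and $z\to2^{n-2}$ by Lemma 1.

*Step 3: a contact point.* Let $G^-(\alpha,\tau)=\sup_{\tau'<\tau}G(\alpha,\tau')$, with $G^-(\alpha,0)=0$. Then $G^-\le G$, and $G^-$ is bounded and concave in $\alpha$ on $P$. Since $P'$ is a compact subset of the relative interior of $P$, the function $G^-$ is Lipschitz in $\alpha\in P'$, uniformly in $\tau$. It is nondecreasing and left-continuous in $\tau$, hence lower semicontinuous on $P'\times[0,1]$.

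Suppose that $G^--\Psi$ has a negative minimum $-\kappa$ there, attained at $(\alpha_0,\tau_0)$. Since $G^-\ge0$, we have $\tau_0>0$ and $Z(\alpha_0)<z$. Among the minimum points with the same time and the same value of $Z$, choose $\alpha_0$ of largest Euclidean norm.

Let $U$ be the direction space of the face of $P'$ whose relative interior contains $\alpha_0$. Since $Z(\alpha_0)<z$, we have $\dim U\ge2$. Put

$$S_0=\{s\in S:\alpha_0\cdot s=0,\ s\not\perp U\},\qquad\zeta=\sum_{s\in S:\ \alpha_0\cdot s\ne0}\operatorname{sign}(\alpha_0\cdot s)\,s.$$

For small $w\in U$,

$$Z(\alpha_0+w)=Z(\alpha_0)+\zeta\cdot w+\sum_{s\in S_0}|s\cdot w| . \tag{5.6}$$

We claim that $S_0\ne\emptyset$. Otherwise, take a small nonzero $w\in U$ with $\zeta\cdot w=0$. Then $Z(\alpha_0\pm w)=Z(\alpha_0)$, and concavity of $G^-$ makes both $\alpha_0\pm w$ minimum points. One of them has larger norm than $\alpha_0$, a contradiction.

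*Step 4: a zonotope at the contact point.* Let

$$d=\tfrac23c\,\tau_0^{1/3}(z-Z(\alpha_0))^{-1/3},$$

which is $-\partial\Psi/\partial Z$ at the contact point. Since $c<c_0$,

$$\partial_\tau\Psi(\alpha_0,\tau_0)=\frac{4c^3}{27d^2}<\frac{\pi^2}{8d^2}.$$

Choose $d_1>d$ and $\mu$ with $\partial_\tau\Psi(\alpha_0,\tau_0)<\mu<\pi^2/(8d_1^2)$.

Let $V$ be the set of projections onto $U$ of the splits in $S_0$. Let $U_0$ be its span and $\Pi$ the orthogonal projection onto $U_0$. By $(*)$, Lemma 4 applies to $V$. Describe its zonotope by its facets:

$$\mathcal Z=\{y\in U_0:w_l\cdot y\le1\text{ for }1\le l\le L\},\qquad w_l\in U_0,\qquad\sum_{s\in S_0}|s\cdot w_l|=1 .$$

For small $b>0$, the points $\alpha_l=\alpha_0+bw_l$ lie in $P'$. By (5.6),

$$\alpha_l\cdot y+\Psi(\alpha_l,\tau_0)=\alpha_0\cdot y+\Psi(\alpha_0,\tau_0)+b\,[w_l\cdot(y-d\zeta)-d]+O(b^2),$$

with an error independent of $y$. We can therefore fix $b$ and $\omega>0$ so that

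$$\max_{1\le l\le L}\,[\alpha_l\cdot y+\Psi(\alpha_l,\tau_0)]\ge\alpha_0\cdot y+\Psi(\alpha_0,\tau_0)+2\omega\quad\text{whenever }\Pi(y-d\zeta)\notin d_1\mathcal Z. \tag{5.7}$$

*Step 5: the contradiction.* Choose $\tau_1<\tau_0$ close to $\tau_0$, and then $\tau_2\in(\tau_1,\tau_0)$ closer still, so that

$$\Psi(\alpha_l,\tau_1)\ge\Psi(\alpha_l,\tau_0)-\omega\quad(1\le l\le L),\qquad\Psi(\alpha_0,\tau_1)+\mu(\tau_2-\tau_1)>\Psi(\alpha_0,\tau_0). \tag{5.8}$$

Since $G\ge\Psi-\kappa$, we have, uniformly in $y$ and in $k\ge\tau_1T$,

$$H_k(y)\ge\max_{0\le l\le L}\,[\alpha_l\cdot y+\Psi(\alpha_l,\tau_1)]-\kappa-o(1). \tag{5.9}$$

Now let $k\ge\tau_2T$ and start from any $y$. Use the splits in $S_0$ to drive $\Pi(y-d\zeta)$ out of $d_1\mathcal Z$, as in Lemma 4. Stop on exit, or after $\lfloor(\tau_2-\tau_1)T\rfloor$ steps. These splits leave $\alpha_0\cdot y$ unchanged, and the probability of no exit is $O(e^{-\Lambda\mu(\tau_2-\tau_1)})$.

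Apply (5.3). In case of exit, use (5.9) together with (5.7) and (5.8). Otherwise, use the term $l=0$ of (5.9). This gives

$$e^{-\Lambda H_k(y)}\le e^{-\Lambda(\alpha_0\cdot y-\kappa-o(1))}\Big[e^{-\Lambda(\Psi(\alpha_0,\tau_0)+\omega)}+Ce^{-\Lambda(\Psi(\alpha_0,\tau_1)+\mu(\tau_2-\tau_1))}\Big],$$

uniformly in $y$ and $k$. By (5.8), and since $\Psi<2^nc_0$,

$$G(\alpha_0,\tau_2)>\Psi(\alpha_0,\tau_0)-\kappa=G^-(\alpha_0,\tau_0).$$

This is impossible because $\tau_2<\tau_0$. Hence $G\ge G^-\ge\Psi$. ∎

### 5.4 The lower bound in Theorem 1

Let $\lambda=2r$. For $n\le3$ we have $\Gamma_n=0$, and Lemma 3 with $N=0$ and $B=0$ gives the result.

Let $n\ge4$ and fix $\eta\in(0,\frac12)$. Put $\lambda'=(1+\eta)\lambda$ and $T_1=\lfloor(1-\eta)T\rfloor$. Choose $A\ge1$ so large that $(1+\eta)(A-\sqrt n)\ge A+2$. Run a rule that is optimal for $h^{\lambda'}_{T_1}(0)$. Let $N$ be the first time $|\varphi_2(X_t)|\ge A$, or $T_1$ if that is earlier. Then $m=\varphi_2(X_N)$ satisfies $|m|\le A+1$.

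Equality in (5.3), together with (5.4), gives

$$\mathbf P(m\le-A)\le e^{-\lambda'(A-\sqrt n)}\le e^{-\lambda(A+2)}.$$

So each of the events $m\ge A$ and $m\le-A$ contributes at most $e^{-\lambda}$ to $\mathbf Ee^{-\lambda m}$. Outside these events $N=T_1$. Jensen's inequality now gives

$$\mathbf Ee^{-\lambda m}\le2e^{-\lambda}+h^{\lambda'}_{T_1}(0)^{1/(1+\eta)}.$$

Apply Lemma 5 with $\tau=1-2\eta$, and Lemma 3 with $\tau=\eta$ and $B=0$. Their hypotheses hold for large $r$ because $T\ge r^6$, and the factor $e^{2m^2/\eta}$ is bounded. We obtain

$$\ln p_{n,T}(r)\ge-\frac{\lambda^2}2+\Big[c_0\Gamma_n^{2/3}\Big(\frac{1-2\eta}{1+\eta}\Big)^{1/3}-o(1)\Big]\lambda^{2/3}.$$

Letting $\eta\to0$ completes the proof of Theorem 1. ∎

## 6. The Case of Many Experts

We prove Theorem 2(i) with $2\eta$ in place of $\eta$, for $0<\eta<\frac12$. Following Spencer's weight-function method [16], the market keeps a sum of tail probabilities nearly constant by splitting greedily. To make the remaining error exponentially small, it uses most of the experts as binary digits that cancel that error.

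Set

$$\ell=\sqrt{2\ln n},\quad B=(1-\eta)\ell,\quad b=(1-\eta/2)\ell,\quad\tau=\eta^2/8,\quad k=\lfloor(1-\eta)n\rfloor.$$

Let

$$\beta=(2^{-1},2^{-2},\dots,2^{1-k},2^{1-k},0,\dots,0)\in P,$$

which has $k$ nonzero entries. With $\Phi$ the standard normal distribution function, define

$$F(x,u)=\sum_{i>k}\Phi\Big(\frac{x_i-b}{\sqrt{1-u}}\Big)+\tau^{-1/2}\beta\cdot x,\qquad0\le u\le1-\tau .$$

The Hessian of $F$ is diagonal, so $F_u+\frac12\langle D^2F\cdot s,s\rangle=0$ for every split $s$.

### 6.1 The splitting rule

For $i>k$ we have $0\le\partial_iF\le\tau^{-1/2}$. Choosing signs one at a time gives $|\sum_{i>k}s_i\partial_iF|\le\tau^{-1/2}$. As $s_1,\dots,s_k$ vary, $\beta\cdot s$ takes every multiple of $2^{2-k}$ in $[-1,1]$. Hence there is always a split with

$$|\nabla F\cdot s|\le\tau^{-1/2}2^{1-k}.$$

The rule uses such a split at $(X_t,t\varepsilon^2)$. Let $N$ be the first time $\varphi_2(X_t)\notin(-\ell,B)$, or $\lfloor(1-\tau)T\rfloor$ if that is earlier. Say that the rule *fails* if $\varphi_2(X_N)<B$.

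**Lemma 6.** *For $n$ large in terms of $\eta$, and $T$ large in terms of both, the rule fails with probability at most $\exp(-\tau4^k/8)$.*

*Proof.* By Taylor's theorem, $F(X_N,N\varepsilon^2)-F(0,0)=M+O_{n,\eta}(\varepsilon)$. Here $M$ is a sum of at most $T$ martingale differences, each bounded by $\varepsilon\tau^{-1/2}2^{1-k}$.

At most one coordinate of $X_N$ exceeds $\varphi_2(X_N)$. On failure, either $\varphi_2(X_N)\le-\ell$, or $\varphi_2(X_N)<B$ and $1-N\varepsilon^2\le2\tau$. In both cases, all but at most one of the terms $\Phi(\cdot)$ in $F$ are bounded by $\Phi(-\ell)\le1/n$. Also $\beta\cdot X_N\le\varphi_2(X_N)\le\ell$. Thus failure implies $F(X_N,N\varepsilon^2)\le2+\tau^{-1/2}\ell$.

On the other hand, $F(0,0)=(n-k)\Phi(-b)\ge n^{\eta/2}$ for large $n$. So failure implies $M\le-1$, and the Azuma–Hoeffding inequality gives the claim. ∎

### 6.2 Proof of Theorem 2(i)

Let $1\le r\le4^{(1-2\eta)n}$ and $\lambda=2r$. Apply Lemma 3 with $B-1$ in place of $B$, so that $m=\varphi_2(X_N)-B+1$. We have $|m|\le3\ell$ always, and $1\le m\le2$ unless the rule fails. By Lemma 6, for large $n$,

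$$\mathbf Ee^{-\lambda m+2m^2/\tau}\le e^{-\lambda+8/\tau}+\exp\Big(3\lambda\ell+\frac{18\ell^2}\tau-\frac{\tau4^k}8\Big)\le2e^{-\lambda+8/\tau}.$$

Therefore, for large $T$,

$$p_{n,T}\Big(r+\frac{B-1}2\Big)\ge\tfrac12c_\tau e^{-8/\tau}\,\frac{e^\lambda}\lambda\,e^{-2r^2}.$$

The right side is at least $e^{-2r^2}$ once $r\ge r_0(\eta)$. Since $(B-1)/2\ge(1-2\eta)\sqrt{(\ln n)/2}$ for large $n$, this proves the claim for $r\ge r_0$.

For $1\le r<r_0$, use the same rule with fair signs, and separate the two leaders after time $N$. Since $\mathbf P(Y_T\le0)\ge\frac12$, Lemma 6 gives

$$p_{n,T}(B/2)\ge\tfrac12-\exp(-\tau4^k/8)\ge e^{-2}\ge e^{-2r^2}.$$

For large $n$ we have $B/2\ge r_0+(1-2\eta)\sqrt{(\ln n)/2}$, which completes the proof. ∎
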